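\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Dimension-Free Sufficient Condition for the Existence of the
Truncated Multivariate Normal Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
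\maketitle

\begin{abstract}
This article studies the existence of the maximum likelihood estimator for a
multivariate normal distribution truncated to an arbitrary known region. Given a
sample with non-singular covariance matrix, let $\widehat p$ be the probability
that the ordinary, untruncated, normal fit assigns to the region. We prove that
the estimator exists whenever $\widehat p>2\Phi(\sqrt3)-1=0.9167\ldots$, in every
dimension and for every region. The constant is best possible, even for the
positive orthant in any fixed dimension $d\ge2$. More generally, if
$\widehat p>1/2$ then the likelihood has a unique maximizer with positive
semidefinite precision matrix, and that matrix can have nullity $k\ge1$ only if
$\widehat p\le\P(\chi^2_k\le k+2)$; the cases of equality are determined. For the
orthant, we find the largest bound on the coefficients of variation that
guarantees existence, exactly for $d=2$ and asymptotically for large $d$. We also
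show that, for $d\ge2$, no finite system of polynomial inequalities in the moments
describes the domain of means. Finally, the sufficient condition is extended to
regression and graphical models.
\end{abstract}

\section{Introduction}
\label{sec_intro}

In this article we consider the estimation of the location vector $\mu$ and the
dispersion matrix $\Sigma$ of a $d$-dimensional normal distribution that is
observed only within a known region. The maximum likelihood estimator can fail to
exist for quite ordinary samples, because the likelihood may continue to increase
as $\Sigma$ becomes infinite in some directions. One would like to know from the
data, before any numerical work, that this will not happen.

For $d=1$ the problem is well understood. Del Castillo \cite{delCastillo} proved
that, under truncation to $(0,\infty)$, the score equations are solvable if and
only if the sample coefficient of variation is less than $1$. Related results,
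including results for bounded intervals, were given by Mittal and Dahiya
\cite{Mittal} and Hegde and Dahiya \cite{Hegde}.

The multivariate problem was taken up by Levine, Richards, and Su \cite{LRS}. They
proved that the family truncated to the positive orthant is not steep, so that the
usual existence theory for exponential families \cite{Barndorff} does not ensure a
solution to the score equations. They stratified the parameters by the rank of the
precision matrix, asked for necessary and sufficient conditions for solvability,
and suggested that such conditions would involve polynomials in the sample
moments. They also noted that the available algorithms presuppose a solution. In a
separate line of work, Daskalakis, \textit{et al.}\ \cite{DGTZ} gave efficient
estimators under general truncation; see Liu, \textit{et al.}\ \cite{Liu} for
recent results on half-spaces. Those guarantees concern large samples drawn from
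the model, and they do not decide whether the estimator exists for a given sample.
We know of no earlier explicit condition that does so for general multivariate
regions.

Our main results are given in Section \ref{sec_main}. Fit a normal distribution to
the data, ignoring the truncation. We show that if this fit is non-singular and
gives the truncation region probability greater than
\[
p_1=\P(\chi_1^2\le3)=2\Phi(\sqrt3)-1=0.9167\ldots,
\]
where $\Phi$ is the standard normal distribution function, then the maximum
likelihood estimator exists. The region need not be convex, the data need not
follow the model, and the sample size may be as small as $d+1$. This is the first
of a sequence of sharp bounds, one for each singular stratum of the parameter
space. The proofs rest on a sharp inequality for quadratic polynomials in normal
variables, which is stated in Section \ref{sec_quadratic}.

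In Section \ref{sec_orthant} we return to the orthant, and show that $p_1$ cannot
be lowered for any $d\ge2$. We prove that del Castillo's bound $1$ on the
coefficient of variation becomes $1/\sqrt3$ for $d=2$ and is asymptotic to
$(2\log d)^{-1/2}$ for large $d$. We also prove that, for $d\ge2$, there is no
necessary and sufficient condition in the form of polynomial inequalities in the
moments. Section \ref{sec_structured} treats regression and graphical models,
Section \ref{sec_conclusions} lists some remaining problems, and all proofs are
collected in Section \ref{sec_proofs}.

\section{Existence and rank properties of the maximum likelihood estimator}
\label{sec_main}

Throughout, $\preccurlyeq$ denotes the L\"owner ordering on symmetric matrices.
Let $w:\R^d\to[0,1]$ be a known measurable function that is not almost everywhere
zero. Truncation to a region is the case in which $w$ is the indicator function of
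that region; in general, $w(x)$ is the probability that an observation at $x$ is
retained. For $\theta\in\R^d$ and a symmetric matrix $\Theta$, define
\begin{equation}
\label{eq_density}
f(x;\theta,\Theta)=\frac{w(x)\exp(\theta'x-x'\Theta x)}{L(\theta,\Theta)},
\qquad
L(\theta,\Theta)=\int_{\R^d}w(x)\exp(\theta'x-x'\Theta x)\dd x,
\end{equation}
on the canonical parameter space $\cD=\{L<\infty\}$. As in \cite{LRS}, let $\cD_r$
be the part of $\cD$ on which $\Theta$ is positive semidefinite of rank $r$, and
set $\cD_+=\bigcup_{r=0}^d\cD_r$. The truncated normal distributions correspond to
the open set $\cD_d$, through $\theta=\Sigma^{-1}\mu$ and
$\Theta=\frac12\Sigma^{-1}$. We distinguish $\cD_+$ from $\cD$, although the two are
identified in \cite[Theorem 2.1]{LRS}, because $\exp(-x_1-x_2-x_1x_2)$ is
integrable on the positive quadrant and has an indefinite $\Theta$.

Let $x_1,\ldots,x_n$ be a sample with mean $\bar x$ and covariance matrix
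$S=n^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)'$. Up to an additive constant and a factor
$n$, the log-likelihood function is
\begin{equation}
\label{eq_loglik}
\ell(\theta,\Theta)=\theta'\bar x-\tr\Theta(S+\bar x\bar x')-\log L(\theta,\Theta).
\end{equation}
This function is concave, and the \textit{score equations} state that
\eqref{eq_density} has mean $\bar x$ and covariance matrix $S$. Thus the maximum
likelihood estimator of $(\mu,\Sigma)$ exists if and only if these equations have
a solution in $\cD_d$.

\begin{remark}
\label{rem_unique}
If the density with parameter $\omega\in\cD$ has mean $\bar x$ and covariance
matrix $S$, then $\omega$ is the unique maximizer of $\ell$ on all of $\cD$. Indeed,
$\ell(\omega)-\ell(\omega_1)$ is then the Kullback--Leibler divergence between the
densities with parameters $\omega$ and $\omega_1$.
\end{remark}

Define the \textit{fitted mass}
\[
\widehat p=\E\,w(\bar x+S^{1/2}Z),\qquad Z\sim N_d(0,I_d),
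\]
and the constants $p_k=\P(\chi_k^2\le k+2)$, $k\ge1$.

\begin{theorem}
\label{thm_existence}
Suppose that $S$ is positive definite and $\widehat p>p_1$. Then the maximum
likelihood estimator $(\widehat\mu,\widehat\Sigma)$ exists and is the unique
solution to the score equations. Moreover,
\begin{equation}
\label{eq_sigma_bound}
\widehat\Sigma\preccurlyeq\Big(1+\frac{2}{\widehat p-p_1}\Big)S.
\end{equation}
\end{theorem}

For smaller values of $\widehat p$ the maximum may move to a singular stratum. The
next result determines how far it can move.

\begin{theorem}
\label{thm_rank}
Suppose that $S$ is positive definite and $\widehat p>1/2$, and let $1\le k\le d$.
\begin{enumerate}
\item[(i)] The function $\ell$ has a unique maximizer
$(\widehat\theta,\widehat\Theta)$ on $\cD_+$.
\item[(ii)] If $\rank\widehat\Theta\le d-k$ then $\widehat p\le p_k$.
\item[(iii)] The relations $\rank\widehat\Theta\le d-k$ and $\widehat p=p_k$ hold
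together if and only if $w$ is, almost everywhere, the indicator function of a
cylinder
\begin{equation}
\label{eq_cylinder}
\{x:\|\Pi S^{-1/2}(x-\bar x)\|^2\le k+2\},
\end{equation}
where $\Pi$ is an orthogonal projection of rank $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) To four decimal places, $p_2=0.8647$, $p_3=0.8282$, and $p_4=0.8009$. Every
$p_k$ exceeds $1/2$, since the median of $\chi_k^2$ is less than $k$, and
$p_k\to1/2$ by the central limit theorem. Hence any fitted mass above $1/2$ bounds
the nullity of $\widehat\Theta$ by a number that depends neither on $d$ nor on $w$.

(ii) Each $p_k$ is attained by an actual sample in every dimension $d\ge k$. Take
the $2^d$ points of $\{-1,1\}^d$, for which $\bar x=0$ and $S=I_d$. They lie
inside \eqref{eq_cylinder} when $\Pi$ is a coordinate projection.

(iii) The condition $\widehat p>p_1$ is sufficient but not necessary. For a
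half-line, for example, del Castillo's exact condition is
$\widehat p>\Phi(1)=0.8413\ldots$.
\end{remark}

Both theorems are proved in subsection \ref{subsec_main}.

\section{Inequalities for quadratic polynomials in normal variables}
\label{sec_quadratic}

Let $G_\alpha$ denote a gamma random variable with shape $\alpha>0$ and scale $1$.
Let $\cB$ be the class of random variables $Y$ such that
\begin{equation}
\label{eq_class}
\E e^{zY}=\exp\Big(\int\frac{z^2}{1-uz}\,m(\mathrm du)\Big),\qquad z\in i\R,
\end{equation}
for some finite nonnegative measure $m$ with compact support in $(-\infty,1]$.
Every such $m$ corresponds to a random variable. A point mass at $0$ gives a
normal variable, a point mass at $u\ne0$ gives a centered compound Poisson variable
with jumps distributed as $uG_1$, and the general case follows from L\'evy's
continuity theorem. The variable $Y$ has mean zero and variance $2m(\R)$.

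\begin{proposition}
\label{prop_gamma}
If $\alpha>0$ and $Y\in\cB$ is independent of $G_\alpha$, then
\[
\P(G_\alpha+Y>\alpha)\ge\P(G_\alpha>\alpha).
\]
\end{proposition}

The proof moves the Fourier inversion integral to the curve on which the
cumulant-generating function is real. For the gamma distribution this curve was
used by Temme \cite{Temme}. For a class of distributions containing $\cB$ it was
analyzed by Kwa\'snicki \cite{Kwasnicki}, who calls it the spine. The additional
step needed here is a comparison between the curves of two distributions.

Every polynomial of degree at most two with $\E Q(Z)=0$ has the form
\begin{equation}
\label{eq_Q}
Q(z)=b'z+\tfrac12(z'Az-\tr A),
\end{equation}
where $A$ is symmetric. Inside expectations and probabilities we write $Q$ for
$Q(Z)$. Define the bounded function
\[
\psi(x)=\min\{1,xe^{x-1}\},\qquad x\in\R.
\]

\begin{theorem}
\label{thm_quadratic}
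Let $Q$ be a non-zero polynomial of the form \eqref{eq_Q}.
\begin{enumerate}
\item[(i)] If $A\preccurlyeq0$ then $\P(Q>0)\ge1/2$.
\item[(ii)] If the largest eigenvalue of $A$ is $1$ and has multiplicity at least
$k\ge1$, then $\P(Q>0)\ge\P(\chi_k^2>k)$ and
\begin{equation}
\label{eq_psi}
\E\psi(Q)\ge\P(\chi^2_k>k+2)=1-p_k.
\end{equation}
Equality holds in \eqref{eq_psi} if and only if $b=0$ and $A$ is an orthogonal
projection of rank $k$.
\end{enumerate}
\end{theorem}

Part (i) is a special case of a theorem of Kwapie\'n \cite{Kwapien}. By scaling,
the two parts show that every non-constant quadratic polynomial in normal variables
exceeds its mean with probability at least $\P(\chi_1^2>1)=0.3173\ldots$. Extremal
problems of this kind for positive semidefinite forms were studied by Sz\'ekely and
Bakirov \cite{Szekely}. For indefinite forms, fourth-moment methods give a lower
bound of about $0.03$; see He, \textit{et al.}\ \cite{He} and Veraar \cite{Veraar}.
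Our application requires both indefinite forms and linear terms. The proofs are
given in subsections \ref{subsec_gamma} and \ref{subsec_quadratic}.

\section{The case of one-sided truncated components}
\label{sec_orthant}

In this section $w$ is the indicator function of the positive orthant. Let
$\bar x_i$ and $s_i^2$ be the sample mean and variance of the $i$th component.
Boole's inequality gives $1-\widehat p\le\sum_i\Phi(-\bar x_i/s_i)$, so Theorem
\ref{thm_existence} yields a test that requires only a table of $\Phi$.

\begin{corollary}
\label{cor_marginal}
If $S$ is positive definite and
\[
\sum_{i=1}^d\Phi(-\bar x_i/s_i)<2\Phi(-\sqrt3)=0.0832\ldots,
\]
then the maximum likelihood estimator of $(\mu,\Sigma)$ exists.
\end{corollary}

If only some components are truncated then the same holds with the sum restricted
to those components.

Let $c_d$ be the largest number $c$ with the following property: the estimator
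exists for every sample from the orthant, of any size, for which $S$ is positive
definite and $\max_is_i/\bar x_i<c$. Del Castillo's theorem gives $c_1=1$.

\begin{theorem}
\label{thm_sharp}
\begin{enumerate}
\item[(i)] For every $d\ge2$ and $\eta>0$ there is a sample from the orthant, with
$S$ positive definite and $\widehat p>p_1-\eta$, for which the maximum likelihood
estimator of $(\mu,\Sigma)$ does not exist.
\item[(ii)] We have $c_2=1/\sqrt3$ and, as $d\to\infty$,
\[
c_d^{-2}=2\log d-\log\log d+O(1).
\]
\end{enumerate}
\end{theorem}

Let $\cM_d$ be the \textit{domain of means}, written here as the set of pairs
$(\nu,\Lambda)$ that are the mean and covariance matrix of a non-singular normal
distribution truncated to the orthant. The estimator exists if and only if
$(\bar x,S)\in\cM_d$. Recall that a set is \textit{semialgebraic} if it is a finite
union of sets, each defined by finitely many polynomial equations and
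inequalities. The set $\cM_1=\{(\nu,\Lambda):\nu>0,\ 0<\Lambda<\nu^2\}$ is of this
type, but that feature is special to one dimension.

\begin{theorem}
\label{thm_not_algebraic}
For every $d\ge2$, the set $\cM_d$ is not semialgebraic.
\end{theorem}

Theorems \ref{thm_sharp} and \ref{thm_not_algebraic} are proved in subsection
\ref{subsec_orthant}.

\section{The case of regression and graphical models}
\label{sec_structured}

The proof of Theorem \ref{thm_existence} differentiates the likelihood in one
direction only, namely along the segment that joins the maximizer to the
untruncated fit. It therefore applies also under linear restrictions on the
canonical parameters.

Let $x_1,\ldots,x_n$ be independent, where $x_j$ has density proportional to
$w_j(x)\exp(\theta_j'x-x'\Theta x)$ and each $w_j:\R^d\to[0,1]$ is known and
measurable. Suppose that $\Theta$ is positive definite and that
$\omega=(\theta_1,\ldots,\theta_n,\Theta)$ is restricted to a linear subspace
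$\mathcal L$.

\begin{theorem}
\label{thm_structured}
Suppose that the untruncated model, in which every $w_j$ is replaced by $1$, has a
maximum likelihood estimator, with fitted distributions
$N_d(\widetilde\mu_j,\widetilde\Sigma)$. If
\[
\widehat p_j:=\E\,w_j(\widetilde\mu_j+\widetilde\Sigma^{1/2}Z)>p_1
\quad\text{for every } j=1,\ldots,n,
\]
then the truncated model has a unique maximum likelihood estimator.
\end{theorem}

Multivariate regression on covariates $v_j$ is the case $\theta_j=\Gamma v_j$ with
$\Gamma$ unrestricted, and then the untruncated fit is given by least squares.
Gaussian graphical models are obtained by taking $\theta_1=\cdots=\theta_n$ and
setting prescribed off-diagonal entries of $\Theta$ to zero. The proof is given in
subsection \ref{subsec_structured}.

\section{Concluding remarks}
\label{sec_conclusions}

We have shown that a single number, computed from the untruncated fit, can
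guarantee the existence of the maximum likelihood estimator for any truncation
region, and we have found the best constant for each singular stratum. For the
orthant with $d\ge2$, the existence condition cannot be improved in terms of that
number, and the domain of means has no exact polynomial description.

Two problems remain. First, we do not claim that \eqref{eq_sigma_bound} is sharp. It
is natural to ask whether, for each fitted mass above $p_1$, a symmetric slab
maximizes the largest eigenvalue of $S^{-1}\widehat\Sigma$. Second, our results do
not cover fitted masses of $1/2$ or less, although the estimator can exist there,
as products of many univariate truncated normal distributions show. Sharp
conditions in that range must use further information about the region and the
sample.

\section{Proofs}
\label{sec_proofs}

\subsection{Proof of Proposition \ref{prop_gamma}}
\label{subsec_gamma}

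Let $W=G_\alpha-\alpha+Y$, and choose $R>0$ such that $m$ is supported in $[-R,1]$.
We may add to $m$ a mass $\epsilon$ at $0$ and $\epsilon$ times Lebesgue measure on
$[-R,1]$. Indeed, as $\epsilon\to0$ the modified variable converges in distribution
to $W$, which has a density. We assume that this has been done.

By differentiating with respect to the real variable $\lambda$, we find that
\begin{equation}
\label{eq_log}
-\log(1-\lambda z)-\lambda z=\int_0^\lambda\frac{z^2}{1-uz}\,u\dd u,
\qquad\im z\neq0.
\end{equation}
Hence $\E e^{iyW}=e^{\kappa(iy)}$ for $y>0$, where
\[
\kappa(z)=\int\frac{z^2}{1-uz}\,M(\mathrm du),\qquad
M(\mathrm du)=m(\mathrm du)+\alpha u\,1_{[0,1]}(u)\dd u.
\]
The function $\kappa$ is holomorphic in the open upper half-plane.

\medskip
\noindent\textit{Step 1: The curve on which $\kappa$ is real.}
For $\rho>0$ and $0<\varphi<\pi$,
\begin{equation}
\label{eq_H}
\im\kappa(\rho e^{i\varphi})=\rho^2\sin\varphi\;H(\rho,\cos\varphi),\qquad
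H(\rho,c)=\int\frac{2c-u\rho}{1-2u\rho c+u^2\rho^2}\,M(\mathrm du).
\end{equation}
The derivative of the last integrand with respect to $c$ is
$2(1-2u\rho c+u^2\rho^2)^{-2}>0$. By monotone convergence,
\[
H(\rho,1-)=\int\frac{2-u\rho}{(1-u\rho)^2}\,M(\mathrm du),\qquad
H(\rho,-1+)=-\int\frac{2+u\rho}{(1+u\rho)^2}\,M(\mathrm du).
\]
The first limit is positive if $\rho<1$. It is $+\infty$ if $\rho\ge1$, because $M$
dominates a multiple of Lebesgue measure on $[-R,1]$. Likewise, the second limit is
negative if $\rho<1/R$ and is $-\infty$ otherwise. So for each $\rho$ there is
exactly one $\varphi(\rho)\in(0,\pi)$ at which \eqref{eq_H} vanishes, and
$\varphi(\rho)$ is smooth by the implicit function theorem.

Set $\zeta(\rho)=\rho e^{i\varphi(\rho)}$ and $t(\rho)=-\kappa(\zeta(\rho))\in\R$.
Along this curve $\partial(\im\kappa)/\partial\varphi\ne0$, so
$\kappa'(\zeta)\ne0$. Since also $\zeta'\ne0$, the derivative $t'(\rho)$ never
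vanishes.

In the sector $|\varphi-\pi/2|\le\pi/4$ we have
$|1-uz|\ge2^{-1/2}\max\{1,|uz|\}$. By dominated convergence, uniformly in this
sector, $\kappa(z)/z^2$ tends to $M(\R)>0$ as $z\to0$ and to $M(\{0\})>0$ as
$z\to\infty$. It follows that, both as $\rho\to0$ and as $\rho\to\infty$,
$\varphi(\rho)\to\pi/2$ and $t(\rho)/\rho^2$ has a positive limit. Therefore
$\rho\mapsto t(\rho)$ is an increasing bijection of $(0,\infty)$. Let
$\vartheta(t)$ denote the argument of the point of the curve at which $\kappa=-t$.

\medskip
\noindent\textit{Step 2: Inversion.}
By the inversion formula of Gil-Pelaez \cite{GilPelaez},
\[
\P(W>0)=\frac12+\frac1\pi\lim_{a\to0,\ b\to\infty}
\im\int_{ia}^{ib}e^{\kappa(z)}\,\frac{\mathrm dz}{z}.
\]
By Cauchy's theorem we may replace the segment by the curve $\zeta$ together with
two arcs, on $|z|=a$ and $|z|=b$. The angles subtended by these arcs tend to zero,
and $\operatorname{Re}\kappa\le0$ on them eventually, so their contributions
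vanish in the limit. On the curve,
$\im(e^{\kappa}\,\mathrm dz/z)=e^{-t}\dd\vartheta(t)$. Integrating by parts and
using $\vartheta(0+)=\pi/2$, we obtain
\begin{equation}
\label{eq_angle}
\P(W>0)=\frac1\pi\int_0^\infty\vartheta(t)e^{-t}\dd t.
\end{equation}

For $G_\alpha-\alpha$ the corresponding function is
$\kappa_0(z)=-\alpha[\log(1-z)+z]$. On the curve $z=1-s\cot s+is$, $0<s<\pi$, we
have $1-z=(s/\sin s)e^{-is}$, and hence
\[
-\kappa_0(z)=\alpha\Big[\log\frac{s}{\sin s}+1-s\cot s\Big],\qquad
\cot(\arg z)=\frac1s-\cot s.
\]
Both expressions increase from $0$ to $\infty$. Thus the argument $\vartheta_0(t)$
of the point at which $\kappa_0=-t$ decreases from $\pi/2$ to $0$. In the first
quadrant $|e^{\kappa_0(z)}|\le|1-z|^{-\alpha}$, so the two connecting arcs are
again negligible, and
\begin{equation}
\label{eq_angle0}
\P(G_\alpha>\alpha)=\frac1\pi\int_0^\infty\vartheta_0(t)e^{-t}\dd t.
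\end{equation}

\medskip
\noindent\textit{Step 3: Comparison of the curves.}
By \eqref{eq_angle} and \eqref{eq_angle0}, it suffices to prove that
$\vartheta(t)\ge\vartheta_0(t)$ for every $t>0$. Put $\varphi=\vartheta(t)$, and let
$\rho e^{i\varphi}$ be the point at which $\kappa=-t$. There is nothing to prove if
$\varphi\ge\pi/2$. Otherwise $\varphi=\vartheta_0(t_0)$ for some $t_0>0$, and
$\kappa_0(\rho_0e^{i\varphi})=-t_0$ for some $\rho_0>0$. As $\vartheta_0$ is
decreasing, it is enough to show that $t_0\le t$.

For real $r$ define $h(r)=e^{2i\varphi}/(1-re^{i\varphi})$. By \eqref{eq_log},
$\kappa_0(\rho e^{i\varphi})=\alpha\int_0^\rho rh(r)\dd r$, and similarly for
$\rho_0$. Therefore
\begin{equation}
\label{eq_difference}
t_0-t=\alpha\int_{\rho_0}^{\rho}rh(r)\dd r+\rho^2\int h(u\rho)\,m(\mathrm du).
\end{equation}
Direct calculation gives
\begin{equation}
\label{eq_signs}
\im\big(e^{-i\varphi}h(r)\big)=\frac{\sin\varphi}{|1-re^{i\varphi}|^2},\qquad
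\im\frac{h(r)}{h(\rho)}=\frac{(r-\rho)\sin\varphi}{|1-re^{i\varphi}|^2}.
\end{equation}

Suppose that $\rho\ge\rho_0$. Multiply \eqref{eq_difference} by $e^{-i\varphi}$ and
take imaginary parts. The first identity in \eqref{eq_signs} gives
$(t-t_0)\sin\varphi\ge0$, as required.

Suppose that $\rho<\rho_0$. Divide \eqref{eq_difference} by $h(\rho)$ and take
imaginary parts. By the second identity in \eqref{eq_signs}, the first term on the
right contributes a negative amount, since it runs backwards over values $r>\rho$.
The second term contributes a nonpositive amount, since $u\le1$. Hence
\[
(t_0-t)\,\im\frac1{h(\rho)}=(t_0-t)(\rho-2\cos\varphi)\sin\varphi\le0.
\]
Finally, $\rho>2\cos\varphi$. Otherwise the numerator $2\cos\varphi-u\rho$ in
\eqref{eq_H} would be positive for all $u<1$, contradicting
$H(\rho,\cos\varphi)=0$. So $t_0\le t$ in this case also.
\qed

\subsection{Proof of Theorem \ref{thm_quadratic}}
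\label{subsec_quadratic}

After a rotation, $Q(Z)=\sum_i[b_iZ_i+\frac12\lambda_i(Z_i^2-1)]$, where
$\lambda_1,\ldots,\lambda_d$ are the eigenvalues of $A$. The $i$th summand has
cumulant-generating function
\[
\frac12\big[-\log(1-\lambda_iz)-\lambda_iz\big]+\frac{b_i^2z^2}{2(1-\lambda_iz)}.
\]
By \eqref{eq_log}, this is the integral in \eqref{eq_class} for the measure that has
density $\frac12|u|$ on the segment between $0$ and $\lambda_i$ and a mass
$\frac12b_i^2$ at $\lambda_i$. Hence $Q(Z)\in\cB$ whenever $A\preccurlyeq I_d$.

(i) Here $cQ(Z)\in\cB$ for all $c>0$, so Proposition \ref{prop_gamma} gives
\[
\P\big(Q+c^{-1}(G_\alpha-\alpha)>0\big)\ge\P(G_\alpha>\alpha).
\]
Since $\P(Q=0)=0$, the result follows on letting $c\to\infty$ and then
$\alpha\to\infty$.

(ii) Let $\alpha=k/2$. The absolutely continuous parts of the measures belonging to
$k$ of the unit eigenvalues add up to the measure of $G_\alpha-\alpha$. Therefore
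$Q(Z)$ is distributed as $G_\alpha-\alpha+Y$, where $Y\in\cB$ is independent of
$G_\alpha$. Moreover, $Y=0$ almost surely if and only if $b=0$ and the other $d-k$
eigenvalues vanish. The bound on $\P(Q>0)$ is now Proposition \ref{prop_gamma}.

Let $g_a$ be the density of $G_a$, extended by zero to the negative half-line.
Checking the cases $x<1$ and $x\ge1$ separately, we see that
\[
\psi(x)=\P(x+G_1>1)-g_2(1-x).
\]
Since the shape parameters of independent gamma variables add, it follows that
\[
\E\psi(Q)=\P(G_{\alpha+1}+Y>\alpha+1)-\E\,g_{\alpha+2}(\alpha+1-Y).
\]
By Proposition \ref{prop_gamma}, the probability on the right is at least
$\P(G_{\alpha+1}>\alpha+1)$. The density $g_{\alpha+2}$ has its unique maximum at
$\alpha+1$, so the expectation is at most $g_{\alpha+2}(\alpha+1)$, with equality
only if $Y=0$ almost surely. Consequently,
\[
\E\psi(Q)\ge\P(G_{\alpha+1}>\alpha+1)-g_{\alpha+2}(\alpha+1),
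\]
with equality if and only if $Y=0$ almost surely. Finally,
$\P(G_{\alpha+1}>x)=\P(G_\alpha>x)+g_{\alpha+1}(x)$ and
$g_{\alpha+2}(\alpha+1)=g_{\alpha+1}(\alpha+1)$. So the lower bound equals
$\P(G_\alpha>\alpha+1)=\P(\chi_k^2>k+2)$.
\qed

\subsection{Proofs for Section \ref{sec_main}}
\label{subsec_main}

The substitution $x=\bar x+S^{1/2}z$ preserves the form of the model, the fitted
mass, and the rank of $\Theta$. We may therefore assume that $\bar x=0$ and $S=I_d$.
Associate with $(\theta,\Theta)$ the polynomial \eqref{eq_Q} with $b=\theta$ and
$A=I_d-2\Theta$. Then \eqref{eq_loglik} becomes
\[
\ell(\theta,\Theta)=-\tfrac d2\log(2\pi e)-\log F(Q),\qquad
F(Q)=\E\big[w(Z)e^{Q}\big]\in(0,\infty].
\]
Thus maximizing $\ell$ on $\cD_+$ amounts to minimizing $F$ on the closed convex set
$\cQ=\{Q:A\preccurlyeq I_d\}$. The nullity of $\Theta$ is the multiplicity of $1$ as
an eigenvalue of $A$.

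The following inequality, which is of Neyman--Pearson type, eliminates $w$ from the
problem.

\begin{lemma}
\label{lem_key}
If $\E[w(Z)Qe^{Q}]\le0$ then $1-\widehat p\ge\E\psi(Q)$. Equality is possible only
if $w=1$ almost everywhere on $\{Q<1\}$ and $w=0$ almost everywhere on $\{Q>1\}$.
\end{lemma}

\begin{proof}
By the hypothesis,
\[
1-\widehat p\ge\E\big[(1-w(Z))\cdot1+w(Z)\cdot Qe^{Q-1}\big].
\]
The integrand is a convex combination of $1$ and $Qe^{Q-1}$, so it is at least their
minimum, $\psi(Q)$. The statement about equality follows because $xe^{x-1}-1$ has
the same sign as $x-1$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm_rank}.}
(i) By Fatou's lemma $F$ is lower semicontinuous, and by H\"older's inequality
$\log F$ is strictly convex where it is finite. Also, $F(0)=\widehat p<\infty$. It
remains to prove that each set $\{Q\in\cQ:F(Q)\le c\}$ is bounded.

If not, such a set contains a sequence $Q_l$ with $\|Q_l\|\to\infty$ and
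$Q_l/\|Q_l\|\to Q_*\ne0$. The matrix of $Q_*$ is negative semidefinite. We have
$Q_l(z)\to\infty$ wherever $Q_*(z)>0$, so Fatou's lemma forces $w=0$ almost
everywhere on $\{Q_*>0\}$. By Theorem \ref{thm_quadratic}(i),
$\widehat p\le\P(Q_*\le0)\le1/2$, a contradiction.

(ii) Let $Q$ be the minimizer. For $0\le s<1$ we have $sQ\in\cQ$, so
$F(Q)\le F(sQ)<\infty$. The quotient $(e^Q-e^{sQ})/(1-s)$ is at least $-1$ and
increases to $Qe^Q$ as $s\uparrow1$. By monotone convergence,
\begin{equation}
\label{eq_radial}
\E\big[w(Z)Qe^Q\big]=\lim_{s\uparrow1}\frac{F(Q)-F(sQ)}{1-s}\le0.
\end{equation}
If $\rank\widehat\Theta\le d-k$, then Lemma \ref{lem_key} and Theorem
\ref{thm_quadratic}(ii) give
\[
1-\widehat p\ge\E\psi(Q)\ge1-p_k.
\]

(iii) If also $\widehat p=p_k$ then both of these inequalities are equalities. The
second equality gives $Q(z)=\frac12(\|\Pi z\|^2-k)$ for an orthogonal projection
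$\Pi$ of rank $k$. The first then shows that $w$ is almost everywhere the indicator
function of $\{Q\le1\}=\{\|\Pi z\|^2\le k+2\}$.

Conversely, for this $w$ we have $\widehat p=p_k$. The parameter $\theta=0$,
$\Theta=\frac12(I_d-\Pi)$ gives the product of a standard normal distribution and
the uniform distribution on the $k$-dimensional ball of radius $\sqrt{k+2}$. This
product has mean $0$ and covariance matrix $I_d$. By Remark \ref{rem_unique} the
parameter maximizes $\ell$, and $\rank\Theta=d-k$.
\qed

\bigskip

\noindent\textit{Proof of Theorem \ref{thm_existence}.}
By Theorem \ref{thm_rank} with $k=1$, the maximizer on $\cD_+$ lies in the open set
$\cD_d$. It therefore solves the score equations, and it is the only solution by
Remark \ref{rem_unique}.

Let $Q$ be the corresponding polynomial and let $\lambda<1$ be the largest
eigenvalue of $A$. Then
$\widehat\Sigma=(I_d-A)^{-1}\preccurlyeq(1-\lambda)^{-1}I_d$, so we may assume that
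$\lambda>0$. The function $x\psi'(x)$ equals $x(1+x)e^{x-1}$ for $x<1$ and vanishes
for $x>1$, so it never exceeds $2$. Hence
\[
\psi(x/\lambda)-\psi(x)\le2\log(1/\lambda)\le2(1-\lambda)/\lambda,\qquad x\in\R.
\]
Applying \eqref{eq_psi} to $Q/\lambda$, and then \eqref{eq_radial} and Lemma
\ref{lem_key} to $Q$, we obtain
\[
1-p_1\le\E\psi(Q/\lambda)\le1-\widehat p+2(1-\lambda)/\lambda.
\]
Thus $(1-\lambda)^{-1}=1+\lambda/(1-\lambda)\le1+2/(\widehat p-p_1)$, which proves
\eqref{eq_sigma_bound}.
\qed

\subsection{Proofs for Section \ref{sec_orthant}}
\label{subsec_orthant}

We first show that truncation to a bounded polytope is a limiting case of
truncation to an orthant. Inequalities between vectors are understood
componentwise.

Let $a\in\R^d$ and let $U$ be a $d\times r$ matrix such that
$T=\{y\in\R^r:a+Uy>0\}$ is non-empty and bounded. Then $U$ has rank $r<d$, and we
choose $V$ so that the $d\times d$ matrix $(U,V)$ is non-singular. For
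$\beta\in\R^r$ and a symmetric matrix $B$, let $\xi$ and $C$ be the mean and
covariance matrix of the density proportional to $\exp(\beta'y-y'By)$ on $T$.
Define
\begin{equation}
\label{eq_lift}
\nu=a+U\xi,\qquad\Lambda_\epsilon=UCU'+\epsilon^2VV'.
\end{equation}

\begin{lemma}
\label{lem_lift}
The following statements hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $B$ is positive definite then $(\nu,\Lambda_\epsilon)\in\cM_d$.
\item[(ii)] If $B$ has a negative eigenvalue then
$(\nu,\Lambda_\epsilon)\notin\cM_d$. Further, there are samples from the orthant
with $(\bar x,S)$ arbitrarily close to $(\nu,\Lambda_\epsilon)$ and
$(\bar x,S)\notin\cM_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates defined by $x=a+Uy+\epsilon Vv$, the orthant becomes
\[
K_\epsilon=\{(y,v):a+Uy+\epsilon Vv>0\},
\]
and $(\nu,\Lambda_\epsilon)$ becomes the mean $(\xi,0)$ and the covariance matrix
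$\operatorname{diag}(C,I_{d-r})$. For $\epsilon\ge0$, let $\ell_\epsilon$ be the
function \eqref{eq_loglik} for these moments and the region $K_\epsilon$. Since
$K_0=T\times\R^{d-r}$, Remark \ref{rem_unique} shows that $\ell_0$ has a unique
maximizer, namely the parameter $\omega_0$ of the exponent
$\beta'y-y'By-\frac12\|v\|^2$. Let $\mathcal N$ be a closed ball centered at
$\omega_0$, so small that throughout $\mathcal N$ the matrix parameter is positive
definite in case (i) and has a negative eigenvalue in case (ii).

Since $T$ is non-empty and bounded, there is $c>0$ such that
$\min_i(Uy)_i\le-c\|y\|$ for all $y$. Hence $\|y\|\le c'(1+\epsilon\|v\|)$ on
$K_\epsilon$, for a constant $c'$. If $\mathcal N$ and $\epsilon$ are small enough,
it follows that all the integrands defining the normalizing constants, for
parameters in $\mathcal N$, are bounded by one constant multiple of
$\exp(-\frac14\|y\|^2-\frac14\|v\|^2)$. The indicator function of $K_\epsilon$
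converges almost everywhere to that of $K_0$, so $\ell_\epsilon\to\ell_0$ uniformly
on $\mathcal N$.

For small $\epsilon$, therefore, $\ell_\epsilon(\omega_0)$ exceeds the maximum of
$\ell_\epsilon$ on the boundary of $\mathcal N$. Hence $\ell_\epsilon$ has a
stationary point inside $\mathcal N$. Thus $(\nu,\Lambda_\epsilon)$ is the mean and
covariance matrix of a density \eqref{eq_density} on the orthant whose parameter,
in the coordinates $(y,v)$, lies in $\mathcal N$. This proves (i).

In case (ii), fix such an $\epsilon$. The strict inequality on the boundary of
$\mathcal N$ persists under small changes of the moments. So every pair near
$(\nu,\Lambda_\epsilon)$ also arises from a parameter in $\mathcal N$, and by Remark
\ref{rem_unique} no such pair belongs to $\cM_d$. By the law of large numbers, the
required samples can be drawn from the density with moments
$(\nu,\Lambda_\epsilon)$.
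\end{proof}

\noindent\textit{Proof of Theorem \ref{thm_sharp}.}
(i) Take
\begin{equation}
\label{eq_interval}
r=1,\qquad a=(1,\ldots,1)',\qquad U=(1,-1,\ldots,-1)',
\end{equation}
so that $T=(-1,1)$. Let $\beta=0$ and $B<0$; then $\xi=0$. As $\epsilon\to0$, the
probability of the orthant under $N_d(\nu,\Lambda_\epsilon)$ tends to
$2\Phi(C^{-1/2})-1$, and every coefficient of variation tends to $C^{1/2}$. As
$B\uparrow0$ we have $C\to1/3$. Lemma \ref{lem_lift}(ii) now gives (i), and it also
shows that $c_2\le1/\sqrt3$.

(ii) Corollary \ref{cor_marginal} gives $c_2\ge1/\sqrt3$. For general $d$, define
$\tau(q)$ by $\Phi(-\tau(q))=q$. By Mills' ratio,
\begin{equation}
\label{eq_quantile}
\tau(q)^2=2\log(1/q)-\log\log(1/q)+O(1),\qquad q\to0.
\end{equation}
Corollary \ref{cor_marginal} shows that $c_d^{-1}\le\tau((1-p_1)/d)$.

For the opposite bound, let $d\ge8$, $l=\lfloor d/4\rfloor$, and $t=\tau(1/(2l))$.
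Consider
\[
T=\{(y_0,\ldots,y_l):|y_0|+|y_i|<t,\ i=1,\ldots,l\}.
\]
This polytope is defined by the $4l$ inequalities $t\pm y_0\pm y_i>0$; we repeat
some of them, if necessary, to obtain exactly $d$. Give $T$ the density
proportional to $\exp(-\frac12\sum_{i\ge1}y_i^2)$. By symmetry, the coordinates have
mean zero and are uncorrelated. Given $y_0$, each $y_i$ with $i\ge1$ is a standard
normal variable truncated to a symmetric interval, so $\E y_i^2\le1$.

The density of $|y_0|$ is proportional to $g(s)=[1-2\Phi(s-t)]^l$ on $[0,t)$, and
\[
-\frac{g'(s)}{g(s)}=\frac{2l\,\Phi'(t-s)}{1-2\Phi(s-t)}
\ge2l\,\Phi'(t)\ge2l\,t\,\Phi(-t)=t.
\]
Thus $|y_0|$ is stochastically smaller than an exponential variable with rate $t$,
and $\E y_0^2\le2t^{-2}$. Each variable $t\pm y_0\pm y_i$ therefore has mean $t$ and
variance at most $1+2t^{-2}$.

Now add $\eta y_0^2$ to the exponent, with $\eta>0$, so that $B$ has a negative
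eigenvalue. Apply Lemma \ref{lem_lift}(ii), let $\epsilon\to0$, and then let
$\eta\to0$. This gives
\[
c_d^{-2}\ge\frac{t^2}{1+2t^{-2}}\ge t^2-2.
\]
The two bounds on $c_d$, together with \eqref{eq_quantile}, complete the proof.
\qed

\bigskip

\noindent\textit{Proof of Theorem \ref{thm_not_algebraic}.}
We use two standard facts \cite[Sections 2.2 and 2.6]{BCR}. A set defined from
semialgebraic sets by a first-order formula is semialgebraic, and a semialgebraic
function on $(0,\infty)$ grows at most polynomially at infinity.

Take $a$ and $U$ as in \eqref{eq_interval}. The densities proportional to
$\exp(\beta y-By^2)$ on $(-1,1)$ form a regular exponential family, whose mean value
map is a homeomorphism onto the interior of the convex support
\cite[Chapter 9]{Barndorff}. Hence $(\beta,B)\mapsto(\xi,C)$ is a homeomorphism
from $\R^2$ onto $\mathcal O=\{(\xi,C):0<C<1-\xi^2\}$.

Suppose that $\cM_d$ is semialgebraic. Then, in the notation \eqref{eq_lift}, so is
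\[
\mathcal A=\{(\xi,C)\in\mathcal O:(\nu,\Lambda_\epsilon)\in\cM_d
\text{ for all sufficiently small }\epsilon>0\}.
\]
By Lemma \ref{lem_lift}, $\mathcal A$ contains the image of $\{B>0\}$ and is
disjoint from the image of $\{B<0\}$. Its boundary in $\mathcal O$, which is
semialgebraic, is therefore the image of $\{B=0\}$. The part of this curve with
$\xi>0$ is given by
\[
\xi=\coth\beta-\frac1\beta,\qquad C+\xi^2=1-\frac{2\xi}{\beta},\qquad\beta>0.
\]
On it, both $\beta=2\xi/(1-C-\xi^2)$ and $\coth\beta=\xi+1/\beta$ are rational
functions of $(\xi,C)$. So $\coth\beta$ is a semialgebraic function of $\beta>0$,
and hence so is $e^{2\beta}=(\coth\beta+1)/(\coth\beta-1)$. This is a
contradiction.
\qed

\subsection{Proof of Theorem \ref{thm_structured}}
\label{subsec_structured}

Let $\widetilde\omega=(\widetilde\theta_1,\ldots,\widetilde\theta_n,\widetilde\Theta)$
be the untruncated estimator, and put
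$X_j=\widetilde\mu_j+\widetilde\Sigma^{1/2}Z$. For $\omega\in\mathcal L$ define
\[
q_j(x)=(\theta_j-\widetilde\theta_j)'x-x'(\Theta-\widetilde\Theta)x,\qquad
Q_j(Z)=q_j(X_j)-\E q_j(X_j).
\]
Each $Q_j$ has the form \eqref{eq_Q} with
$A=I_d-2\widetilde\Sigma^{1/2}\Theta\widetilde\Sigma^{1/2}$, and the map
$\omega\mapsto(Q_1,\ldots,Q_n)$ is affine and injective. The untruncated score
equation in the direction $\omega-\widetilde\omega$ states that
$\sum_jq_j(x_j)=\sum_j\E q_j(X_j)$. Hence the log-likelihood of the truncated model
is, up to a constant,
\[
-\sum_{j=1}^n\log F_j(Q_j),\qquad F_j(Q)=\E\big[w_j(X_j)e^{Q}\big].
\]

Since $\widehat p_j>1/2$, the proof of Theorem \ref{thm_rank}(i) shows that each
$\log F_j$ is bounded below on $\cQ$, has compact sublevel sets there, and is
strictly convex where finite. So the log-likelihood has a unique maximizer on
$\{\omega\in\mathcal L:\Theta\succcurlyeq0\}$. Moving from this maximizer towards
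$\widetilde\omega$ replaces every $Q_j$ by $sQ_j$, $0\le s<1$. Taking the left
derivative at $s=1$, as in \eqref{eq_radial}, we obtain
\[
\sum_{j=1}^n\frac{\E[w_j(X_j)Q_je^{Q_j}]}{F_j(Q_j)}\le0.
\]
At least one term, say the $j$th, is nonpositive. If $\Theta$ were singular at the
maximizer, then Lemma \ref{lem_key} and Theorem \ref{thm_quadratic}(ii) would give
$\widehat p_j\le p_1$, contrary to the hypothesis. Therefore $\Theta$ is positive
definite.
\qed

\end{document}
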